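# Comparing Degrees of Observability over All Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic oPSL of Mu, Motamed, Alechina and Logan measures how often an agent can be sure that a temporal property, or *secret*, holds. Its model checking problem is decidable for memoryless strategies. A formula, however, names only finitely many secrets. We study how far decidability extends to statements about *all* LTL secrets. For equations between arithmetic terms, under memoryless strategies, the problem is EXPSPACE-complete. For one inequality between two degrees of observability it is undecidable, and the largest difference between two degrees cannot be approximated within any additive error below 1/2. It is also undecidable whether two agents fully observe the same secrets. Finally, whether two states satisfy the same formulae under every memoryless valuation is undecidable for oPSL, but EXPSPACE-complete once the qualitative observability operator is removed. All lower bounds hold already for Markov chains.

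## 1 Introduction

The designer of a multi-agent system rarely knows in advance which of its properties will be sensitive. It is therefore natural to ask for guarantees that do not depend on the secret. Does an eavesdropper observe every secret to a degree no higher than an auditor does? Are two participants equally well informed? Do two designs satisfy the same specifications?

Mu et al. [18] introduced oPSL, which adds to Probabilistic Strategy Logic [1] a qualitative operator $\odot_i\Phi$ and a term $\mathbf D_{\beta,i}(\Phi)$ for the degree to which agent $i$ observes $\Phi$. They showed that model checking with memoryless strategies is decidable. Each question above concerns infinitely many formulae, so their theorem does not answer it. We show how far the theorem can be extended in this direction.

- **Equations.** Checking an equation between arithmetic terms for all LTL secrets and all memoryless strategies is EXPSPACE-complete. Equations quantified over secrets can be added to oPSL without losing decidability of memoryless model checking.
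- **Inequalities.** It is undecidable whether $\mathbf D_{\beta,1}(\Phi)\le \mathbf D_{\beta,2}(\Phi)$ for all secrets $\Phi$, even with an almost maximal gap between positive and negative instances.
- **Logical equivalence.** Agreement of two states on all formulae, under all memoryless valuations, is undecidable. So no decidable notion of bisimulation characterises oPSL. Without $\odot$, a bisimulation does characterise the logic, and deciding it is EXPSPACE-complete.

The two operators thus exchange roles. Degrees are the most expensive part of the procedure in [18], yet it is the qualitative operator that makes equivalence undecidable.

Section 2 reviews earlier work, and Sections 3 and 4 define the problems. Section 5 treats the decidable cases and Section 6 the undecidable ones. Section 7 concludes. The Appendix contains the complete decision procedure.

## 2 Related Work

The numerator of a degree of observability is the disclosure probability of Bérard, Mullins and Sassolas [5]. It has been studied for Markov decision processes [3] and under refinement of interval Markov chains [4]. The algorithms in these papers take the secret as an input. The same is true of recent EXPSPACE-hardness results for epistemic temporal logic [7]. Comparing systems over all adversarial goals is a familiar idea for finite channels [16], but those channels have no temporal structure.

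Without an observer, comparison over all properties is well understood. On Markov chains, PCTL* equivalence is probabilistic bisimilarity [2], which is decidable in polynomial time. Equality of trace distributions reduces to a zero test for weighted automata [20, 21]. The largest difference between the probabilities of a property in two chains can be approximated to any precision [9]. The largest *ratio* cannot, as Chistikov et al. [10] showed using probabilistic automata. Theorem 3 also starts from probabilistic automata, but gives an additive gap for secrets of constant probability. To our knowledge, the corresponding problems for disclosure have not been settled before.

We borrow several ideas. That containment probabilities determine a random closed set is part of Choquet's theorem [17]. Our zero test follows [20, 21], and the Fourier formula for noise stability is standard [19]. Haase and Piórkowski [12] proved EXPSPACE-hardness for universal quantification over automatic relations. Our lower bound must express such a quantifier by an *equality of distributions*, for which we use parity secret sharing. Simulating computations by chains of indistinguishable plays, as in Theorem 4, appears in the work of Berwanger and van den Bogaard [6].

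## 3 Partially Observable MAS and Knowledge Sets

We use the model of [18]. A *system* $\mathcal M$ has finite sets of agents $\mathsf{Ag}$, states $S$ and actions $\mathsf{Act}$, a transition function $T:S\times\mathsf{Act}^{\mathsf{Ag}}\to\mathsf{Dist}(S)$, and a labelling $L:S\to2^{\mathsf{Ap}}$. When the joint action $\alpha$ leads to the state $s$, agent $i$ sees $\mathsf{obs}_i(\alpha,s)$, a pair of an action observable and a state observable. All tables are explicit, and probabilities are rationals in binary.

A path is a sequence $\pi=s_0\alpha_0s_1\cdots$ with $T(s_n,\alpha_n)(s_{n+1})>0$ for all $n$. A memoryless strategy maps state observables to distributions over actions. A binding $\beta$ maps agents to variables, and a valuation $\nu$ maps variables to strategies. Together they give a measure $\mu_{s,\nu\circ\beta}$ on the paths from $s$. **All strategies below are memoryless.**

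A *chain* is a system with a single action. It has only one strategy, so our lower bounds also hold under perfect recall. In constructions, each named label is a separate proposition.

**Definition 1.** A *view* is a triple $v=(s,\beta,o)$, where $s$ is a state, $\beta$ is a binding, and $o$ is either some $\mathsf{obs}_i$ or the identity map $\mathsf{id}$. Write $o(\pi)=o(\alpha_0,s_1)\,o(\alpha_1,s_2)\cdots$. Let $\ell:S\to C$ be a surjective *colouring*, and call $\ell(\pi)=\ell(s_0)\ell(s_1)\cdots$ the *trace* of $\pi$. The *knowledge set* of a path $\pi$ from $s$ is
$$K_v(\pi)=\{\ell(\pi') : \pi'\text{ is a path from }s\text{ and }o(\pi')=o(\pi)\}.$$
Given a valuation $\nu$, the *disclosure probability* of an $\omega$-regular set $Y\subseteq C^\omega$ is
$$d_v(Y)=\mu_{s,\nu\circ\beta}\{\pi:K_v(\pi)\subseteq Y\}.$$

The last event is $\omega$-regular, hence measurable. Knowledge sets are closed, by König's lemma. As in [18], the alternatives $\pi'$ range over all paths, whatever the strategies. The colouring is $L$ unless we say otherwise. A *cylinder of depth $n$* is a set $WC^\omega$ with $W\subseteq C^{n+1}$.

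*Example 1.* A chain moves uniformly from $s$ to one of four absorbing states $(x,w)\in\{0,1\}\times\{1,2\}$. The label records the bit $x$. Agent $w$ is told $x$, and the other agent is told nothing. For each agent, the knowledge set contains both traces with probability $1/2$, and is each singleton with probability $1/4$. So the agents have the same disclosure probabilities, although their knowledge sets differ on every path.

## 4 Quantifying over Secrets in oPSL

History formulae, path formulae and terms of oPSL are given by
$$\begin{aligned}
\varphi&::=p\mid\neg\varphi\mid\varphi\lor\varphi\mid\exists x.\varphi\mid\tau\bowtie\tau\mid\odot_i\Phi\\
\Phi&::=\varphi\mid\neg\Phi\mid\Phi\lor\Phi\mid\mathbf X\Phi\mid\Phi\,\mathbf U\,\Phi\\
\tau&::=c\mid\tau^{-1}\mid\tau+\tau\mid\tau\times\tau\mid\mathbf P_\beta(\Phi)\mid\mathbf D_{\beta,i}(\Phi),
\end{aligned}$$
with $c\in\mathbb Q$ and ${\bowtie}\in\{<,=,>\}$. With memoryless strategies, history formulae are evaluated at states. Connectives, quantifiers and temporal operators have their usual meaning.

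Fix a valuation, and suppose that the paths satisfying $\Phi$ are those with trace in $Y$, for some colouring. At a state $s$, the semantics of [18] then reads
$$\mathbf P_\beta(\Phi)=d_{(s,\beta,\mathsf{id})}(Y),\qquad
\mathbf D_{\beta,i}(\Phi)=\frac{d_{(s,\beta,\mathsf{obs}_i)}(Y)}{d_{(s,\beta,\mathsf{id})}(Y)}.\tag{1}$$
The formula $\odot_i\Phi$ holds iff $Y$ is *$i$-observable at $s$*, meaning that every knowledge set of $i$ from $s$ is contained in $Y$ or disjoint from it. A term that divides by zero is undefined, and a comparison containing it is false.

**Definition 2.** A *secret* is an LTL formula over $\mathsf{Ap}$. A *scheme* is a term in which every $\mathbf P$ and $\mathbf D$ has the placeholder $\xi$ as its argument. We write $\tau[\Phi]$ for the result of substituting $\Phi$ for $\xi$. The statement $\forall\xi(\tau=\tau')$ holds at $s,\nu$ if $\tau[\Phi]$ and $\tau'[\Phi]$ are equal for every secret $\Phi$ for which both are defined.

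Every secret defines an $\omega$-regular set of traces, and every cylinder is defined by a secret.

**Definition 3.** For states $s,t$ of a system, $s\equiv t$ means that, under every valuation, $s$ and $t$ satisfy the same history formulae. We write $s\equiv_{\mathbf D}t$ if this holds for the formulae without $\odot$.

Formulae may have free variables here. On chains, the definition is the same as agreement on sentences. Two systems with common agents, actions and observables are compared through their disjoint union.

**Definition 4.** Let $E$ be an equivalence relation on $S$, and colour each state by its class. Let $\mathrm{Ref}(E)$ consist of the pairs $(s,t)\in E$ such that $L(s)=L(t)$ and
$$d_{(s,\beta,o)}(Y)=d_{(t,\beta,o)}(Y)$$
for all valuations, all $\beta$ and $o$, and all $\omega$-regular $Y$. We call $E$ a *degree bisimulation* if $\mathrm{Ref}(E)=E$.

*Example 2.* In Example 1, $\forall\xi(\mathbf D_{\beta,1}(\xi)=\mathbf D_{\beta,2}(\xi))$ holds at $s$. Add a copy $t$ of $s$ that chooses $w=1$ with probability $1/3$, still independently of $x$. Then $s$ and $t$ are probabilistically bisimilar. But agent 1 observes the secret "eventually $x=1$" to degree $1/2$ at $s$ and $1/3$ at $t$, so $s\not\equiv_{\mathbf D}t$.

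## 5 Verification of Equations

**Theorem 1.** *Given a system, a state and schemes $\tau,\tau'$, it is EXPSPACE-complete to decide whether $\forall\xi(\tau=\tau')$ holds under all memoryless valuations. Hardness holds for chains with two agents and the fixed equation $\mathbf D_{\beta,1}(\xi)=\mathbf D_{\beta,2}(\xi)$.*

**Theorem 2.** *With memoryless strategies, $\equiv_{\mathbf D}$ is the largest degree bisimulation, and deciding it is EXPSPACE-complete. Hardness holds for chains with one agent.*

### 5.1 Decision Algorithm

Both upper bounds rest on the following proposition, which is proved in the Appendix. "Exponential" always means $2^{\mathrm{poly}}$.

**Proposition 1.** *Fix a colouring, views $v_1,\dots,v_k$, and rationals $\lambda_J$ of at most $b$ bits for $J\subseteq\{1,\dots,k\}$. Put*
$$Q(Y)=\sum_J\lambda_J\prod_{j\in J}d_{v_j}(Y),\qquad H=|S|^k\cdot2^{4^{k|S|}}.$$

*(a) Under any fixed memoryless valuation, if $Q$ vanishes on the cylinders of depth less than $H$, then it vanishes on all $\omega$-regular sets.*

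*(b) Whether $Q$ vanishes on all $\omega$-regular sets under all memoryless valuations is decidable in space exponential in $|\mathcal M|+k+b$.*

**Upper bound in Theorem 1.** Use (1) to write both schemes in terms of disclosure probabilities. Assign to each subterm a numerator and a denominator, both polynomials in these probabilities:

- a leaf $x$ gets $(x,1)$;
- a sum gets $(n_1m_2+n_2m_1,\ m_1m_2)$;
- a product gets $(n_1n_2,\ m_1m_2)$;
- inversion exchanges the two components.

By induction, a term is defined iff $n_\rho\ne0$ for each of its subterms $\rho^{-1}$. In that case its denominator is nonzero and its value is the quotient. So $\forall\xi(\tau=\tau')$ holds iff
$$(n_\tau m_{\tau'}-n_{\tau'}m_\tau)\prod_{\rho^{-1}\text{ in }\tau\text{ or }\tau'}n_\rho$$
vanishes on all secrets.

The degree of this polynomial and the bit lengths of its coefficients are polynomially bounded, and it can be expanded in exponential time. Listing each view as many times as the degree makes it multilinear. It then has the form $Q$, with $k$ polynomially bounded. By Proposition 1(a), $Q$ vanishes on all secrets iff it vanishes on all $\omega$-regular sets. Now apply (b). ∎

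**Corollary 1.** *Memoryless model checking remains decidable when the statements $\forall\xi(\tau=\tau')$ are added to oPSL as atomic history formulae.*

*Proof.* The bound $H$ depends on neither the state nor the valuation. On a given system, the new atom is therefore equivalent to the conjunction of
$$(\tau[\Phi]=\tau[\Phi]\ \land\ \tau'[\Phi]=\tau'[\Phi])\to\tau[\Phi]=\tau'[\Phi]$$
over one secret $\Phi$ for each cylinder of depth less than $H$. The premise says that both terms are defined. The result is an oPSL formula, so [18, Theorem 1] applies. ∎

**Lemma 1.** *Every degree bisimulation $E$ is contained in $\equiv_{\mathbf D}$. If, in addition, $E$-related states have the same $i$-observable sets of class traces for every $i$, then $E$ is contained in $\equiv$.*

*Proof.* We show by induction that, under every valuation, the truth of a history formula is constant on $E$-classes. Atoms and connectives are immediate, and for $\exists x$ we use the same witness at both states.

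Suppose the claim holds for the maximal history subformulae of $\Phi$. Under a fixed valuation, the paths satisfying $\Phi$ are then those whose class trace lies in a certain $\omega$-regular set. By (1), $\mathbf P_\beta(\Phi)$ and $\mathbf D_{\beta,i}(\Phi)$ agree at related states, both in definedness and in value. This handles comparisons. The additional hypothesis handles $\odot_i\Phi$. ∎

**Characterisation and upper bound in Theorem 2.** We claim that ${\equiv_{\mathbf D}}\subseteq E$ implies ${\equiv_{\mathbf D}}\subseteq\mathrm{Ref}(E)$.

For each pair of $\equiv_{\mathbf D}$-inequivalent states, choose a separating $\odot$-free formula and valuation, using disjoint variables for different pairs. Under the union $\nu_0$ of these valuations, Boolean combinations of the chosen formulae define each $\equiv_{\mathbf D}$-class, and hence each $E$-class. So every cylinder $Y$ of class traces is defined under $\nu_0$ by an $\odot$-free path formula $\Phi$. Any strategy profile can be realised by extending $\nu_0$ to fresh variables and binding the agents to them.

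Let $s\equiv_{\mathbf D}t$. Then $\mathbf P_\beta(\Phi)$ has the same value at $s$ and $t$, since otherwise a rational threshold would separate them. If this value is positive, the same argument applies to $\mathbf D_{\beta,i}(\Phi)$. If it is zero, the disclosure probabilities are zero at both states. By (1), disclosure probabilities agree on cylinders. By Proposition 1(a), they agree on all $\omega$-regular sets. This proves the claim.

Now iterate $\mathrm{Ref}$, starting from $S\times S$. After at most $|S|$ rounds we reach a degree bisimulation that contains $\equiv_{\mathbf D}$. By Lemma 1 it equals $\equiv_{\mathbf D}$ and is the largest one. Each round makes polynomially many calls to Proposition 1(b) with $k=2$, because a single injective binding produces all profiles. ∎

### 5.2 Complexity: the Lower Bound

The chain we build shows its observer a random candidate computation, with one random bit at each position. The knowledge set depends on a bit only if its position is locally correct. Two initial states differ only in the bias of the parity of all the bits. One incorrect position hides this parity completely, so the states differ exactly when a correct computation exists.

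**Computations.** The following problem is EXPSPACE-hard. We are given $n\ge2$ in unary and a deterministic Turing machine that, started on a blank tape, stays within cells $1,\dots,2^n-2$. We ask whether it reaches its accepting state. We let halting configurations repeat forever.

Let $p_1,\dots,p_n$ be the first $n$ primes, and let $N=\prod_jp_j\ge2^n$. Let $\Gamma$ be the alphabet of cell contents, where the scanned cell also carries the control state. Let $\square$ be the blank and $\mathrm{next}:\Gamma^3\to\Gamma$ the local update rule. Position $i$ of a word $c\in\Gamma^m$, $m\ge1$, is *correct* if
$$c_i=\begin{cases}(q_0,\square)&i=1,\\ \square&2\le i\le N,\\ \mathrm{next}(c_{i-N-1},c_{i-N},c_{i-N+1})&i>N,\end{cases}$$
where $c_0=\square$. For $i=m$ we also require that $c_i$ carries the accepting state.

A word is *good* if all its positions are correct. The recurrence lists the successive configurations in rows of length $N$. Adjacent rows do not interfere, since the last two cells stay blank and the head never moves left from the first cell. Hence a good word exists iff the machine accepts.

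**Rulers.** Let $Z=\{0,1,\dots,n,\triangleleft,\triangleright\}$. A *ruler for position $i$* is a word in
$$(\varepsilon+0^*\triangleleft)\ \{1,\dots,n\}^*\ \triangleright\ 0^*$$
that has $\triangleright$ at position $i$ and meets two conditions for each $j\in\{1,\dots,n\}$:

- the distance from any letter $j$ to $\triangleright$ is not divisible by $p_j$;
- the distance from $\triangleleft$, if present, to $\triangleright$ is divisible by $p_j$.

No letter $j$ can stand at distance $N$ from $\triangleright$. So $\triangleleft$ is present iff $i>N$, and it then stands at position $i-N$. Every position $i\le m$ has a ruler of length $m$, because every positive distance below $N$ fails to be divisible by some $p_j$.

For $c\in\Gamma^m$ and $b\in\{0,1\}^m$, let
$$\mathrm{Out}(c,b)=Z^m\setminus\{z: z\text{ is a ruler for a correct position }i\text{ of }c\text{ with }b_i=1\}.$$
Two properties are immediate.

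- **(P1)** If position $i$ of $c$ is incorrect, then $\mathrm{Out}(c,b)$ does not depend on $b_i$.
- **(P2)** If $c$ is good, then $\mathrm{Out}(c,b)=Z^m$ iff $b=0^m$.

The condition $z\notin\mathrm{Out}(c,b)$ is a conjunction of $n+2$ tests, each performed by a polynomial-size deterministic automaton reading $(c,b,z)$ from right to left. One checks the shape of $z$, and one counts modulo each prime. The last inspects $b$ and $c$ at $\triangleright$ and $c$ around $\triangleleft$, noting whether $\triangleright$ is first or last. Complementing and reversing these automata, and taking their union, gives a polynomial-size nondeterministic automaton for $z\in\mathrm{Out}(c,b)$.

Give it a single initial state, and regard it as a transducer with input $(c,b)$ and output $z$. Add a new state, entered from each accepting state and from itself on input $\bot$ with output $\#$. Call the result $\mathcal A$. Its infinite runs on $(c,b)\bot^\omega$ output exactly $\mathrm{Out}(c,b)\#^\omega$. Identify its states with $\mathbb Z_h$, with $0$ initial.

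**Hiding the transducer.** Nested formulae must not be able to identify the states of $\mathcal A$. We prevent this by symmetrising it.

The *transducer part* of our chain has states $(q,a,r,z)$, where $q,r\in\mathbb Z_h$, $a$ is an input letter and $z$ is an output letter. Such a state has label $z$ and observation $(a,r)$. Its successor distribution $\upsilon_q$ is uniform on the nonempty set
$$\{(q',a',r',z'):\ q-r'\xrightarrow{a'/z'}q'-r'\text{ in }\mathcal A\}.$$
The paths on which every observed $r'$ is $0$ are precisely the runs of $\mathcal A$.

**The generator.** The *generator part* has the following states, for $e\in\{0,1\}$ and $a\in\Gamma\times\{0,1\}$.

| State | Label | Observation | Successor distribution |
|---|---|---|---|
| $g_{e,a}$ | more | $(a,0)$ | $\gamma_e$ |
| $g_a$ | last | $(a,0)$ | $g_\bot$ surely |
| $g_\bot$ | end | $(\bot,0)$ | $g_\bot$ surely |

The distribution $\gamma_e$ draws $c\in\Gamma$ uniformly. With probability $1/2$ it moves to $g_{(c,e)}$. Otherwise it draws a uniform bit $b$ and moves to $g_{e\oplus b,(c,b)}$.

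Thus, starting from $\gamma_e$, the generator almost surely shows a finite word $(c,b)$ followed by $\bot^\omega$. A word of length $m$ has probability $2^{1-2m}|\Gamma|^{-m}$ if the bits of $b$ have parity $e$, and probability $0$ otherwise. The distribution of traces does not depend on $e$.

Finally, add states $s,t$ labelled root, with successor distributions
$$s:\ \tfrac12\gamma_0+\tfrac14\gamma_1+\tfrac14\upsilon_0,\qquad
t:\ \tfrac14\gamma_0+\tfrac12\gamma_1+\tfrac14\upsilon_0.$$
The whole chain is computable in polynomial time.

**Lemma 2.** *If there is no good word, then $s\equiv_{\mathbf D}t$. Otherwise some secret has defined and different degrees at $s$ and $t$.*

*Proof.* The states $s,t$ have the same trace distribution. They also have the same successors, so the knowledge set is the same function of the observation sequence at both. A generator path showing a word $(c,b)$ of length $m$ has knowledge set
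$$K(c,b)=\{\mathsf{root}\ \mathsf{more}^{m-1}\,\mathsf{last}\ \mathsf{end}^\omega\}\ \cup\ \mathsf{root}\ \mathrm{Out}(c,b)\,\#^\omega.$$
Write $d_s,d_t$ for the agent's disclosure probabilities, and $|b|$ for the number of ones in $b$. The contributions of $\upsilon_0$ cancel, and we obtain
$$d_s(Y)-d_t(Y)=\sum_{m\ge1}\frac{2^{-1-2m}}{|\Gamma|^{m}}\sum_{c\in\Gamma^m}\ \sum_{b\in\{0,1\}^m}(-1)^{|b|}\,[K(c,b)\subseteq Y].\tag{2}$$
If $c$ is not good, the innermost sum is zero: by (P1), flipping the bit at an incorrect position pairs off its terms.

Suppose there is no good word. We check that "having the same label" is a degree bisimulation.

- For $s$ and $t$, this follows from (2) and the equality of trace distributions.
- From a generator state, the observations determine the path, so knowledge sets are singletons. The trace distribution depends only on the label of the state.
- Take transducer states with the same label and first components $q,q'$. Map paths from the first to paths from the second by replacing the initial state and adding $q'-q$ to the first and third components of all later states. This bijection preserves probabilities, traces and equality of observations.

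Lemma 1 now gives $s\equiv_{\mathbf D}t$.

Suppose instead that there is a good word of length $m$. For $W\subseteq Z^m$, let $\chi(W)$ be the sum of $(-1)^{|b|}$ over the pairs $(c,b)$ of length $m$ with $c$ good and $\mathrm{Out}(c,b)=W$. By (P2), $\chi(Z^m)>0$. Choose an inclusion-minimal $W$ with $\chi(W)\ne0$.

Let the secret $\Phi$ say that the trace begins with $\mathsf{root}\ \mathsf{more}^{m-1}\mathsf{last}$, or with $\mathsf{root}\ z\,\#$ for some $z\in W$. Then $K(c,b)$ is contained in $\Phi$ iff $(c,b)$ has length $m$ and $\mathrm{Out}(c,b)\subseteq W$. So (2) is a positive multiple of $\sum_{W'\subseteq W}\chi(W')=\chi(W)\neq0$. Since $\Phi$ has the same positive probability at $s$ and $t$, its degrees differ. ∎

EXPSPACE is closed under complement, so this completes the proof of Theorem 2.

For Theorem 1, call the existing agent 1. Add an agent 2 with the same observations, except that it sees $((c,1-b),0)$ in $g_{(c,b)}$. From $s$, the generator still shows it every finite word, with the same trace as before. Its knowledge set is therefore the same function of the observation sequence as that of agent 1. Moreover, its observations from $s$ are distributed like those of agent 1 from $t$. Hence its degrees at $s$ are those of agent 1 at $t$, and Lemma 2 applies. ∎

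## 6 Limits of Verification

### 6.1 Inequalities

For a probabilistic finite automaton with rational probabilities, let $a(u)$ be the acceptance probability of the word $u$. We use the following theorem of Condon and Lipton [11], as presented by Madani, Hanks and Condon [15].

> For each fixed rational $0<\delta<1/2$, no algorithm distinguishes the automata with $a(u)\le\delta$ for all $u$ from those with $a(u)\ge1-\delta$ for some $u$.

**Theorem 3.** *Fix a rational $0<\epsilon<1/2$. Given a state of a chain with two agents, no algorithm distinguishes the following cases.*

1. *Every secret $\Phi$ of positive probability satisfies $\mathbf D_{\beta,1}(\Phi)\le\mathbf D_{\beta,2}(\Phi)\le\mathbf D_{\beta,1}(\Phi)+\epsilon$.*
2. *Some secret $\Phi$ of probability greater than $\epsilon/4$ has $\mathbf D_{\beta,1}(\Phi)\ge1-\epsilon$ and $\mathbf D_{\beta,2}(\Phi)\le\epsilon$.*

*Consequently, it is undecidable whether $\mathbf D_{\beta,1}\le\mathbf D_{\beta,2}$ on all secrets of positive probability. The supremum of $|\mathbf D_{\beta,1}-\mathbf D_{\beta,2}|$ over these secrets cannot be computed within any fixed additive error below $1/2$.*

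*Proof.* Choose $k$ with $\epsilon/4<2^{-k}\le\epsilon/2$, and put $\delta=\epsilon/k$. Take a probabilistic automaton over an alphabet $A$.

**The chain.** From a state labelled root, the chain draws two hidden fair bits $j_1,j_2$ and keeps them forever. It then plays independent rounds. In a round, it repeatedly draws uniformly from $A\cup\{\mathsf{stop}\}$. Each letter of $A$ is shown in the label and to both agents, and is fed to a hidden copy of the automaton.

On $\mathsf{stop}$, the chain enters a state labelled by a fair sign $x\in\{-1,1\}$, and draws two decoys:

- $y_1$ equals $x$ if the automaton is in an accepting state, and is a fresh fair sign otherwise;
- $y_2$ is set to $x$ with probability $\delta$, and is a fresh fair sign otherwise.

Agent $i$ sees the pair $(x,y_i)$ if $j_i=0$, and $(y_i,x)$ if $j_i=1$. The automaton is reset for the next round.

Almost surely there are infinitely many rounds. Write $\mathbf u,\mathbf x,\mathbf y_i$ for the sequences of words, signs and decoys, and $\langle\mathbf u,\mathbf x\rangle$ for the trace. The knowledge set of agent $i$ is
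$$\{\langle\mathbf u,\mathbf x\rangle,\ \langle\mathbf u,\mathbf y_i\rangle\}.$$
Indeed, the observations and $j_i$ determine the trace, so no other trace is possible. To realise the second one, flip $j_i$, exchange $x$ and $y_i$ in every round, and set the other agent's decoy equal to the new sign.

**Its degrees.** Fix a secret $\Phi$, and let $f_{\mathbf u}(\mathbf x)\in\{0,1\}$ indicate whether $\langle\mathbf u,\mathbf x\rangle$ satisfies it. Expand $f_{\mathbf u}$ in the orthonormal basis of products $\prod_{n\in I}x_n$, with $I$ finite. Given $\mathbf u$, the pairs $(x_n,y_{i,n})$ are independent over $n$ and have uniform marginals. Their correlations are $\rho_{1,n}=a(u_n)$ and $\rho_{2,n}=\delta$. Hence the disclosure probability for agent $i$ is
$$d_i(\Phi)=\mathbb E\big[f_{\mathbf u}(\mathbf x)f_{\mathbf u}(\mathbf y_i)\big]=\mathbb E_{\mathbf u}\sum_I\widehat f_{\mathbf u}(I)^2\prod_{n\in I}\rho_{i,n}.$$
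Since $f_{\mathbf u}^2=f_{\mathbf u}$, Parseval's identity gives $\mathbf P_\beta(\Phi)=\mathbb E_{\mathbf u}\sum_I\widehat f_{\mathbf u}(I)^2$.

If $a(u)\le\delta$ for all $u$, termwise comparison gives $0\le d_2(\Phi)-d_1(\Phi)\le\delta\,\mathbf P_\beta(\Phi)$. This is case 1.

Suppose $a(u)\ge1-\delta$ for some $u$. Let $\psi$ say that the current label is root or a sign, and that the next labels spell $u$ followed by a sign. Let $\psi^+$ say in addition that this last sign is $+1$. Define
$$\Phi_0=\mathtt{true},\qquad\Phi_{r+1}=\neg\psi\ \mathbf U\ (\psi^+\land\mathbf X\Phi_r).$$
So $\Phi_k$ says that the first $k$ rounds with word $u$ exist and have sign $+1$. They exist almost surely, whence $\mathbf P_\beta(\Phi_k)=2^{-k}$. Furthermore,
$$\mathbf D_{\beta,1}(\Phi_k)=\Big(\frac{1+a(u)}2\Big)^k\ge1-\frac{k\delta}2\ge1-\epsilon,\qquad
\mathbf D_{\beta,2}(\Phi_k)=\Big(\frac{1+\delta}2\Big)^k\le\frac\epsilon2\,e^{\epsilon}\le\epsilon.$$
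This is case 2.

The supremum is at most $\epsilon$ in case 1 and at least $1-2\epsilon$ in case 2. As $\epsilon$ is arbitrary, the last claim follows. ∎

The obstacle is not the division in (1). Take $\delta=1/100$ and the secret $\Phi_1$ in the same construction. Then $\sup_\Phi|d_1(\Phi)-d_2(\Phi)|$ is either at most $0.01$ or at least $0.245$, so it cannot be computed within $0.1$. For ordinary probabilities, the corresponding distance can be approximated to any precision [9].

### 6.2 Full Observability

**Theorem 4.** *The following problems are undecidable, and their positive instances are not recursively enumerable.*

1. *Given states $s_1,s_2$ of a chain with one agent, does $s_1\equiv s_2$ hold?*
2. *Given a state of a chain with two agents, does $\odot_1\Phi\leftrightarrow\odot_2\Phi$ hold there for every secret $\Phi$?*

*Proof.* We reduce from non-halting on a blank tape. We may assume that the machine is deterministic, never moves left from its first cell, and visits unboundedly many cells unless it halts.

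**Two relations.** Encode configurations on a tape of length $m$ as words in $\Gamma^m$. If the head would leave the tape on the right, let it enter a new state that sweeps left, erases the tape, and stops in a new state $\mathsf{rej}$. The step relation $\vdash$ is a length-preserving partial function, recognised by a finite automaton reading both words together. Put
$$I_m=(q_0,\square)\square^{m-1},\qquad F_m=(\mathsf{rej},\square)\square^{m-1},$$
and let $I_\infty,F_\infty$ be the corresponding infinite words.

Let $Z=\Gamma\cup\{\#\}$. Let $R_1\subseteq Z^\omega\times Z^\omega$ be the topological closure of
$$\{(z\#^\omega,z'\#^\omega):z\vdash z'\}\cup\{(I_\infty,F_\infty)\},$$
and let
$$R_2=R_1\cup\{(I_m\#^\omega,F_m\#^\omega):m\ge1\}.$$
Taking the closure adds only pairs without $\#$. The relation $R_2$ is also closed, since the only limit point of its additional pairs is $(I_\infty,F_\infty)$. Both relations have regular sets of prefixes. So we can construct a deterministic automaton for each $R_i$ that enters an absorbing dead state exactly on the pairs outside $R_i$.

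**The chain.** For $i=1,2$, build a component with an initial state $s_i$ labelled root. It draws a hidden fair bit $j$ and keeps it forever. At every step it draws a uniform pair $(x_0,x_1)\in Z^2$ and feeds it to the automaton for $R_i$. The label is $x_j$. The agent sees $(x_0,x_1)$, and also sees $j$ once the automaton is dead.

From any state other than $s_1,s_2$, the observations determine the path. All knowledge sets from such a state are singletons, so every set of traces is observable there.

From $s_i$, the knowledge set is $\{\mathsf{root}\,\mathbf x_0,\ \mathsf{root}\,\mathbf x_1\}$ if the two drawn sequences satisfy $(\mathbf x_0,\mathbf x_1)\in R_i$. Otherwise it is a singleton. The first case has probability zero, because it forces $\mathbf x_0\in\Gamma^\omega\cup\Gamma^*\#^\omega$.

From every state, the subsequent labels are independent and uniform. Hence "having the same label" is a degree bisimulation. Also, a set $Y$ is observable at $s_i$ iff
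$$\mathsf{root}\,\mathbf x_0\in Y\iff\mathsf{root}\,\mathbf x_1\in Y\qquad\text{for all }(\mathbf x_0,\mathbf x_1)\in R_i.\tag{3}$$

**Correctness.** If the machine does not halt, then $I_m\vdash^*F_m$ for every $m$. So $R_2$ lies in the transitive closure of $R_1$, and (3) is the same condition for $i=1$ and $i=2$. Lemma 1 gives $s_1\equiv s_2$.

If the machine halts, then for large $m$ the run from $I_m$ ends in a configuration other than $F_m$. Let $W\subseteq\Gamma^m$ be the set of configurations whose run ends in $F_m$. Since $\vdash$ is a partial function and $F_m$ has no successor, $z\vdash z'$ implies that $z\in W$ iff $z'\in W$.

Let the secret $\Phi$ say that the trace begins with $\mathsf{root}\ z\,\#$ for some $z\in W$. It satisfies (3) for $R_1$. It violates (3) for $R_2$, because $F_m\in W$ and $I_m\notin W$. So $\odot_1\Phi$ holds at $s_1$ and fails at $s_2$. This proves part 1.

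For part 2, run both automata in one component, and reveal $j$ to agent $i$ once the automaton for $R_i$ is dead. Then (3) describes the $i$-observable sets, and the same argument applies. ∎

## 7 Conclusions and Future Work

Decidability of memoryless oPSL survives quantification over all secrets in an equation. It fails for a single inequality between degrees, and for a single equivalence between observability formulae. Equivalence of states is undecidable for the full logic and EXPSPACE-complete without $\odot$.

The proof of Theorem 4 uses the fact that $\odot$ inspects paths of probability zero. Its almost-sure variant is definable as $\neg(\mathbf D_{\beta,i}(\Phi)<1)\land\neg(\mathbf D_{\beta,i}(\neg\Phi)<1)$. Adopting that variant would therefore give a logic with decidable equivalence.

We leave two questions open. The first is which equations remain decidable under perfect recall. The second is whether agreement on $\odot$-free *sentences* alone is decidable for systems with several actions. Our lower bound applies to that problem, but our algorithm does not.

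## Appendix: The Decision Procedure

We prove Proposition 1. Write $v_j=(s_j,\beta_j,o_j)$, and fix a valuation until the last step.

**Random closed sets.** Draw independent paths $\pi_1,\dots,\pi_k$, with $\pi_j$ distributed according to $\mu_{s_j,\nu\circ\beta_j}$. Put $K^J=\bigcup_{j\in J}K_{v_j}(\pi_j)$. By independence,
$$Q(Y)=\sum_J\lambda_J\Pr(K^J\subseteq Y).$$

Let $\mathcal K$ be the space of closed subsets of $C^\omega$, including the empty set. For $K\in\mathcal K$, let $K|_n$ be its set of prefixes of length $n+1$. The maps $K\mapsto K|_n$ identify $\mathcal K$ with an inverse limit of finite sets. So $\mathcal K$ is compact and metrisable, and the events determined by some $K|_n$ form an algebra generating its Borel sets. Each $K^J$ is measurable, as (4) below shows. Let $\eta$ be the finite signed measure $\sum_J\lambda_J\,\mathrm{Law}(K^J)$.

For $W\subseteq C^{n+1}$ we have $Q(WC^\omega)=\sum_{W'\subseteq W}\eta(K|_n=W')$. By induction on $|W|$, $Q$ vanishes on the cylinders of depth $n$ iff
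$$\eta(K|_n=W)=0\quad\text{for all }W\subseteq C^{n+1}.\tag{$*_n$}$$

Suppose $(*_n)$ holds for all $n$. Then $\eta=0$. Let $Y$ be $\omega$-regular, and hence Borel. The set $\{K:K\not\subseteq Y\}$ is a projection of the Borel set $\{(K,y):y\in K\setminus Y\}$, so it is analytic. Analytic sets are measurable for the completion of every finite Borel measure [14, Theorem 21.10]. Thus $\{K:K\subseteq Y\}$ agrees with a Borel set $\mathcal B$ outside a set that is null for all the laws of the $K^J$. Therefore $Q(Y)=\eta(\mathcal B)=0$.

It remains to analyse the conditions $(*_n)$.

**Separating past and future.** A prefix of a knowledge set can depend on the entire future of the observations, but only through finite information. For an infinite observation sequence $w$, let $\mathrm{Live}_j(w)$ be the set of states from which some path has $o_j$-observation $w$.

Put $\widehat S=\{1,\dots,k\}\times S$. Let $U$ be a word of length $n$ whose letters are $k$-tuples of observations, and let $y\in C^{n+1}$. Define $\mathrm{reach}(U,y)\subseteq\widehat S$ to contain $(j,q)$ iff some history from $s_j$ to $q$ has colours $y$ and has the $j$th component of $U$ as its $o_j$-observation. For $R\subseteq\widehat S$, put
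$$\kappa(U,R)=\{y\in C^{n+1}:\mathrm{reach}(U,y)\cap R\ne\emptyset\}.$$

Let $U$ record the first $n$ observations of the random paths, and let $w_j$ be the remaining observations of $\pi_j$. Splitting each alternative path after $n$ steps gives
$$K^J|_n=\kappa(U,R_J),\qquad R_J=\{(j,q):j\in J,\ q\in\mathrm{Live}_j(w_j)\}.\tag{4}$$

Let $\rho_j(q,B)$ be the probability that a path from $q$, under $\nu\circ\beta_j$, has an observation sequence $w$ with $\mathrm{Live}_j(w)=B$. For a letter $\theta$, let $A_\theta$ be the matrix, indexed by $S^k$, of the probabilities that the $k$ independent paths make a given step with observations $\theta$. By the Markov property, for each fixed $U$ and $R$,
$$f(U,R):=\sum_J\lambda_J\Pr(\text{the first }n\text{ observations are }U,\ R_J=R)=\iota A_{U_1}\cdots A_{U_n}r_R.$$
Here $\iota$ is the unit row vector at $(s_1,\dots,s_k)$, and
$$r_R(q_1,\dots,q_k)=\sum_{J:\ R\subseteq J\times S}\lambda_J\prod_{j\in J}\rho_j\big(q_j,\{q:(j,q)\in R\}\big).$$

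**Comparing knowledge sets.** For words $U,U'$ of the same length $n$, put
$$\Delta(U,U')=\{(\mathrm{reach}(U,y),\mathrm{reach}(U',y)):y\in C^{n+1}\}.$$
This takes at most $2^{4^{k|S|}}$ values. The set $\mathrm{reach}(U\theta,yc)$ is determined by $\mathrm{reach}(U,y)$, the letter $\theta$ and the colour $c$. So $\Delta$ is the state of a deterministic automaton reading pairs of letters.

Moreover, $\kappa(U,R)=\kappa(U',R')$ iff every $(B,B')\in\Delta(U,U')$ satisfies
$$B\cap R\ne\emptyset\iff B'\cap R'\ne\emptyset.$$
In that case we say that $\Delta(U,U')$ *matches* $R$ with $R'$.

**A weighted automaton.** By (4),
$$g(U,R):=\eta\big(K|_n=\kappa(U,R)\big)=\sum_{\substack{|U'|=n,\ R'\subseteq\widehat S\\ \kappa(U',R')=\kappa(U,R)}}f(U',R').$$
Sets not of the form $\kappa(U,R)$ never occur as $K^J|_n$. So $(*_n)$ holds iff $g(U,R)=0$ for all $R$ and all $U$ of length $n$.

Define matrices and vectors, indexed by the $H$ pairs $(\Delta,\mathbf q)$ with $\mathbf q\in S^k$, by
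$$G_\theta\big((\Delta,\mathbf q),(\Delta',\mathbf q')\big)=\sum_{\theta':\ \Delta\xrightarrow{(\theta,\theta')}\Delta'}A_{\theta'}(\mathbf q,\mathbf q'),\qquad
b_R(\Delta,\mathbf q)=\sum_{R':\ \Delta\text{ matches }R\text{ with }R'}r_{R'}(\mathbf q).$$
Let $a$ be the unit row vector at $(\Delta(\varepsilon,\varepsilon),(s_1,\dots,s_k))$. Since the automaton for $\Delta$ is deterministic, expanding the following product counts each $U'$ exactly once:
$$g(U,R)=a\,G_{U_1}\cdots G_{U_n}\,b_R.$$

Let $V_n$ be the span of the vectors $aG_{U_1}\cdots G_{U_m}$ with $m\le n$. If $V_{n+1}=V_n$, the sequence is constant from then on. As $\dim V_0=1$ and all dimensions are at most $H$, it is constant from $V_{H-1}$ on. Hence $(*_n)$ for all $n<H$ implies $(*_n)$ for all $n$. This proves (a).

**Computing the probabilities $\rho_j$.** Along a random path, record the current state and a relation on $S$. The relation consists of the pairs $(p,p')$ joined by some history with the observations seen so far. This gives a Markov chain with at most $H'=|S|\,2^{|S|^2}$ states.

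The domain of the relation can only shrink, and by König's lemma its limit is $\mathrm{Live}_j$ of the observation sequence. The domain is constant on each bottom strongly connected component. So $\rho_j(q,B)$ is the probability, starting from $q$ and the identity relation, of reaching a bottom component with domain $B$. It is obtained by solving a linear system of dimension at most $H'$.

**Testing one valuation.** Suppose the valuation has rational probabilities with exponentially many bits. Then each entry of $G_\theta$ and $b_R$ is computable from its indices in exponential space. By the above, $Q$ vanishes on all $\omega$-regular sets iff the following sum of squares is zero:
$$\sum_{|U|<H}\sum_Rg(U,R)^2=(a\otimes a)\sum_{n<H}\Big(\sum_\theta G_\theta\otimes G_\theta\Big)^{n}\ \sum_Rb_R\otimes b_R.$$

Iterated sums and products of integers and of integer matrices are in NC [13], and hence computable in polylogarithmic space [8]. After clearing denominators, our expression is an instance of doubly exponential size. We recompute its bits on demand, so the test uses exponential space.

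**Testing all valuations.** At most $k|\mathsf{Ag}|$ strategy variables occur in the bindings. Fix the support of each action distribution in these strategies. The graphs of the auxiliary chains are then fixed, and their transition probabilities are polynomials of degree at most $|\mathsf{Ag}|$ in the action probabilities.

By Cramer's rule, for each $j$ the values $\rho_j(q,B)$ are quotients of polynomials of degree at most $|\mathsf{Ag}|H'$. They have a common denominator, which is nonzero for all valuations with the chosen supports. For $|U|<H$, multiplying $g(U,R)$ by these $k$ denominators gives a polynomial of degree at most
$$e=k|\mathsf{Ag}|(H+H').$$

In each distribution, eliminate one probability in the support by using that they sum to $1$. Let the other probabilities in the support range independently over
$$\Big\{\frac{1}{(e+2)|\mathsf{Act}|},\ \dots,\ \frac{e+1}{(e+2)|\mathsf{Act}|}\Big\}.$$
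Every point of this grid is a valuation with the chosen supports. A polynomial of degree at most $e$ that vanishes on the grid is identically zero.

It therefore suffices to test the valuations whose probabilities are multiples of $1/((e+2)|\mathsf{Act}|)$. Each is described by exponentially many bits, so we can enumerate and test them all in exponential space. This proves (b). ∎
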